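\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Rus}{\mathscr{R}}

\title{Undecidability of G\"odel Satisfiability over Continuous, Convex and Normal Ruspini Partitions of the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{Ruspini partition} is a finite family of fuzzy sets whose sum is identically $1$. Call it \emph{standard} if its members are continuous, convex (that is, quasi-concave) and normal. We ask which formulas of propositional G\"odel logic are satisfied by a standard partition of $[0,1]^d$, the number of fuzzy sets being part of the input. Our main result is that this problem is $\Sigma^1_1$-complete for every $d\geq 2$, already in one fixed finite-valued G\"odel logic. It follows that no algorithm recognizes the G\"odel theories of standard partitions of the square, and that one of these theories belongs to no computable standard partition. For $d=1$ the problem is decidable. We also show that the theories of $2$-overlapping standard partitions of arbitrary convex domains are classified by labelled trees.
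\end{abstract}

\section{Introduction}

Let $D\subseteq\R^d$ be a nonempty convex set. A \emph{fuzzy set} on $D$ is a function $f\colon D\to[0,1]$. It is \emph{normal} if it takes the value $1$. Following Zadeh \cite{zadeh}, it is \emph{convex} if every set $\{f\geq\lambda\}$ is convex. We consider indexed families $P=(f_1,\dots,f_n)$ of fuzzy sets on $D$.

\begin{defn}
The family $P$ is a \emph{Ruspini partition} \cite{ruspini} if $\sum_{i=1}^n f_i=1$ on $D$. It is a \emph{standard partition} if, in addition, each $f_i$ is continuous, convex and normal.
\end{defn}

Think of the square $[0,1]^2$ as the range of two observables, say temperature and humidity, and of the $f_i$ as interpreting terms such as ``muggy'' or ``mild''. Normality says that each term has a prototype. Convexity says that a situation lying between two mild ones is itself mild. Continuity says that the transitions are gradual. These are common requirements on the terms of a fuzzy system.

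The family $P$ assigns truth values to propositional variables $X_1,\dots,X_n$, and so determines a theory in a many-valued logic. We use \emph{G\"odel logic} \cite{hajek}. Here $\wedge$ and $\vee$ are minimum and maximum, $\bot$ is $0$, and $x\to y$ equals $1$ if $x\leq y$ and $y$ otherwise. We say that $P$ \emph{satisfies} $\alpha(X_1,\dots,X_n)$ if $\alpha(f_1(\omega),\dots,f_n(\omega))=1$ for all $\omega\in D$. The formulas satisfied by $P$ form its \emph{theory}.

Codara, D'Antona and Marra \cite{cdm} determined the theories of arbitrary Ruspini partitions. They correspond to certain subforests of an explicit finite forest, and are easy to recognize. In \cite{tri} the same authors turned to continuous, convex and normal fuzzy sets of one observable, and axiomatized pseudo-triangular bases in \L ukasiewicz logic. It is natural to look for an analogue of the classification in \cite{cdm} for standard partitions of several observables. Since there are only finitely many G\"odel theories in $n$ variables, one might expect another combinatorial description.

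We prove that no effective description exists. By Theorem \ref{th:main}, for each $d\geq2$ the set of formulas $\alpha(X_1,\dots,X_n)$, with $n$ arbitrary, that are satisfied by some standard partition of $[0,1]^d$ is $\Sigma^1_1$-complete. Thus it is undecidable, and is not even hyperarithmetical. Consequence over these partitions has no effective complete calculus (Corollary \ref{cor:exact}). Some theory is realized by a standard partition of the square but by no computable or piecewise linear one (Corollary \ref{cor:wild}). Section \ref{s:prelim} contains the preliminaries, and Section \ref{s:main} the proofs.

A second theme of \cite{cdm} is that \emph{$2$-overlapping} families, in which at most two members are positive at any point, can be treated in four-valued G\"odel logic. In Section \ref{s:finite} we show that a fixed finite number of truth values already suffices for our hardness result. On the other hand, the theories of $2$-overlapping standard partitions of arbitrary convex domains correspond to labelled trees. The theories of standard partitions of $[0,1]$ correspond to paths, so the bound $d\geq2$ is sharp.

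The closest earlier results concern \emph{convex codes}, which record the intersection patterns of ordinary convex sets. Bukh and Jeffs \cite{bj} proved that a code realized by bounded open, or by compact, convex sets in the plane is realized by polygons, and deduced that planar realizability is decidable. Both conclusions fail for the graded problem studied here. Undecidability is known for good covers \cite{tt,cfs}, whose members need not be convex. Realizability of rankings by Euclidean distances in the plane is complete for the existential theory of the reals \cite{peters}, and hence decidable. Our proof borrows the idea of computing with incidences of lines, which goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{mnev}. The new ingredient is that the Ruspini condition forces the level sets of convex fuzzy sets to be straight, and links the configuration of lines at level $t$ to the one at level $t/2$. One finite family of fuzzy sets can then carry an infinite computation.

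\section{Preliminary Results}\label{s:prelim}

\subsection{Types and forests}

We recall what we need from \cite[Sections 2 and 3]{cdm}. The \emph{type} of a point of $[0,1]^n$ records all the relations $<$ and $=$ among its coordinates, $0$ and $1$. Write $l'\leq l$ if $l'$ results from $l$ by raising to $1$ all coordinates at or above some positive threshold. The types then form a finite forest $\F_n$. Whether a formula $\alpha$ takes the value $1$ depends only on the type of the assignment, and the types at which it does form a downset $F_\alpha$. For each type $l$ one can compute a formula $\psi_l$ with $F_{\psi_l}={\downarrow}l$.

The types of points with coordinate sum $1$ are pairwise incomparable. They are the leaves of the \emph{Ruspini forest} $\Rus_n$. Explicitly, either one coordinate is $1$ and the others are $0$, or all are less than $1$ and at least two are positive.

Let $F(P)$ be the downset of the types of the points $(f_1(\omega),\dots,f_n(\omega))$. Then $P$ satisfies $\alpha$ if and only if $F(P)\subseteq F_\alpha$, so the theory of $P$ and the forest $F(P)$ determine each other. None of this depends on the domain.

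An \emph{order condition} is a Boolean combination of comparisons among $n$ values and $0$.

\begin{lem}\label{l:order}
From an order condition $\Phi$ one can compute a formula $\alpha$ such that a Ruspini partition satisfies $\alpha$ if and only if its values satisfy $\Phi$ at every point.
\end{lem}

\begin{proof}
Let $\alpha$ be the disjunction of the $\psi_l$ over those leaves $l$ of $\Rus_n$ that satisfy $\Phi$. As the leaves are incomparable, no other leaf belongs to $F_\alpha$.
\end{proof}

\subsection{Counter machines}

A \emph{machine} has finitely many states and finitely many counters, which hold natural numbers. A state is either halting or carries one instruction, which also names the next state. An instruction may increment a counter. It may test a counter for zero, branch accordingly, and decrement the counter if it is nonzero. Or it may \emph{guess} a counter, that is, give it an arbitrary value. A run on input $\nu$ starts in the initial state, with $\nu$ in the first counter and $0$ in the others.

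Fix a $\Sigma^1_1$-complete set $S\subseteq\mathbb N$; completeness always refers to many-one reductions. The following fact is well known; compare \cite{ap}.

\begin{lem}\label{l:machine}
There is a machine $M$ that has an infinite run on input $\nu$ if and only if $\nu\in S$.
\end{lem}

\begin{proof}
By Kleene's normal form \cite[Chapter 16]{rogers}, there is a decidable relation $Q$ such that $\nu\in S$ if and only if some infinite sequence of natural numbers has $Q(\nu,w)$ for all its finite initial segments $w$. Machines without guessing compute all computable functions \cite{minsky}. Starting from the empty sequence $w$, let $M$ repeatedly check $Q(\nu,w)$, halt if it fails, and otherwise append a guessed number to $w$.
\end{proof}

\subsection{Convex fuzzy sets}

We use three elementary facts without comment. On a segment, a convex fuzzy set is at least the smaller of its two end values. It is monotone on the segment if its maximum there is attained at an end. Finally, convexity is preserved by composition with an affine map of the domain.

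Put $h^\sharp=\min\{1,\max\{0,h\}\}$ and $h_+=\max\{0,h\}$. If $h$ is affine, then $h^\sharp$ and $1-h^\sharp=(1-h)^\sharp$ are log-concave. Log-concave fuzzy sets are convex. They are closed under products, under minima with constants, and under $f\mapsto(f-\lambda)_+$ for $\lambda>0$. The last claim holds because $\log(e^u-\lambda)$ is increasing and concave in $u$.

The next lemma will let us make fuzzy sets normal by changing them only near a corner of the domain.

\begin{lem}\label{l:corner}
Let $\Omega$ be a rectangle, $U$ a neighbourhood in $\Omega$ of a vertex, and $1\leq m<N$ integers. There is a Ruspini partition of $\Omega$ into continuous convex fuzzy sets $\varphi_1,\dots,\varphi_N$ and $3m+1$ further ones, called \emph{fillers}, such that:
\begin{enumerate}
\item[(i)] outside $U$, every $\varphi_j$ equals $1/N$;
\item[(ii)] $\varphi_1,\dots,\varphi_m$ and the fillers are normal;
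\item[(iii)] $\varphi_j=\min_i\varphi_i$ for $j>m$;
\item[(iv)] at most $11$ distinct nonzero values occur at any point.
\end{enumerate}
\end{lem}

\begin{proof}
Cut off the vertex along a polygonal line with consecutive edges $E_0,\dots,E_m$. Do this so that the closed piece removed lies in the relative interior of $U$, and what remains is a convex polygon $\Pi$ having the $E_k$ as distinct edges. Let $h_k$ be an affine function vanishing on $E_k$ and positive inside $\Pi$. For $1\leq i\leq m$ choose an affine function $g_i$, positive at the vertex $E_{i-1}\cap E_i$, so that the sets $\Pi\cap\{g_i\geq0\}$ are small, pairwise disjoint triangles contained in $U$. For $\varepsilon>0$ put
\[
\chi_k=(h_k/\varepsilon)^\sharp,\qquad \chi=\prod_k\chi_k,\qquad G_i=(g_i/\varepsilon)^\sharp,\qquad G=\sum_iG_i,
\]
and $G_0=G_{m+1}=0$. Where $\chi>0$, at most one $G_i$ is nonzero. For small $\varepsilon$ we also have, on $\Omega$:
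\begin{equation}\label{eq:dagger}
\begin{gathered}
\text{if } 0<\chi_k<1 \text{ and } G_k,G_{k+1}<1,\\
\text{then } \chi_l=1 \text{ for } l\neq k, \text{ and } G_i=0 \text{ for } i\neq k,k+1.
\end{gathered}
\end{equation}
Indeed, as $\varepsilon\to0$ the points in question approach the closure of the part of $E_k$ outside the triangles. On that compact set the other $h_l$ are positive and the other $g_i$ are negative.

Define
\begin{align*}
\varphi_j&=\min\{\chi,1/N\}\prod_{i\neq j}(1-G_i)+G_j\,(\chi-1/N)_+ &&(j\leq m),\\
\varphi_j&=\min\{\chi,1/N\}\prod_{i}(1-G_i) &&(j>m).
\end{align*}
Each summand is log-concave. The first summand is at most $1/N$, and equals $1/N$ wherever the second is positive. So every superlevel set of $\varphi_j$ is a superlevel set of one summand, and $\varphi_j$ is convex. Property (iii) is clear, and
\begin{equation}\label{eq:sumphi}
\sum_j\varphi_j=\chi+(\min\{1,N\chi\}-\chi)(1-G).
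\end{equation}

Write $Y_k=\prod_{l<k}\chi_l$. The fillers are the log-concave functions
\begin{align*}
&Y_k(1-\chi_k)G_k &&(1\leq k\leq m),\\
&Y_k(1-\chi_k)(1-G_k)G_{k+1} &&(0\leq k<m),\\
&Y_k(1-N\chi_k)_+(1-G_k)(1-G_{k+1}) &&(0\leq k\leq m).
\end{align*}
Since $\sum_kY_k(1-\chi_k)=1-\chi$, their sum is
\[
1-\chi-\sum_kY_k(\min\{1,N\chi_k\}-\chi_k)(1-G_k)(1-G_{k+1}).
\]
If the hypothesis of \eqref{eq:dagger} holds for some $k$, the last sum reduces to its $k$-th term, which equals the last term of \eqref{eq:sumphi}. If it holds for no $k$, both vanish. So we have a Ruspini partition.

For small $\varepsilon$, property (i) holds by compactness, and for $j\leq m$ the function $\varphi_j$ is $1$ at a fixed interior point of the $j$-th triangle. The fillers with index $k$ are $1$ at fixed points just outside $E_k$: respectively next to triangle $k$, next to triangle $k+1$, and next to the remaining part of $E_k$. This gives (ii).

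No three edge lines of a convex polygon are concurrent. Hence for small $\varepsilon$ at most two $\chi_k$ lie in $(0,1)$ at any point, and so at most three of the products $Y_k(1-\chi_k)$ are nonzero. Thus at most nine fillers are nonzero. The $\varphi_j$ take at most two values, and (iv) follows.
\end{proof}

\section{G\"odel Theories of Standard Partitions}\label{s:main}

Given $\nu\in\mathbb N$, we construct a formula $\alpha_\nu$ whose models encode infinite runs of $M$ on $\nu$. The plan is as follows. Some fuzzy sets, the \emph{markers}, single out four segments issuing from one point. Others, the \emph{wires}, vary along these segments. With the help of \emph{probes}, the Ruspini condition forces the four points where a wire has level $t$ to be collinear. The slopes of the resulting lines store a configuration of $M$, and the next configuration is stored at level $t/2$.

\subsection{The axiom}

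For an integer $k\geq2$ and $t\in[0,1]$ put
\[
\gamma_k(t)=\Bigl(\min\{1,kt\},\ \frac{(kt-1)_+}{k-1},\ 1-t\Bigr).
\]
A point $(x,y,z)\in[0,1]^3$ equals $\gamma_k(1-z)$ if and only if
\begin{equation}\label{eq:track}
x+(k-1)y+kz=k\qquad\text{and}\qquad y>0\Rightarrow x=1 .
\end{equation}
Set $k_1=2$, $k_2=4$ and $k_3=2^{\nu+1}$.

Add to $M$ a new state $q_0$, which will load the input. The \emph{stored registers} are a register $e$, one register $c$ for each counter, and one register $q$ for each state. The set $R$ of all \emph{registers} consists of these, a register $0$, a successor $g^+$ for each stored register $g$, and registers $e'$, $c'$ and $c''=(c')'$, where $c$ ranges over the counters. We put $0^+=0$.

We use the following \emph{symbols}, each with a positive integer \emph{weight}.
\begin{itemize}
\item There are two symbols $r,s$ of weight $1$.
\item For $0\leq j\leq5$, \emph{marker} $j$ consists of symbols $a_j^-,a_j^+,b_j^-,b_j^+$ of weight $1$.
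\item A \emph{triple of kind} $i\in\{1,2,3\}$ consists of symbols $x,y,z$ of weights $1$, $k_i-1$, $k_i$. For each $i$ there are two triples of kind $i$ called the \emph{left} and \emph{right probe}.
\item A \emph{wire} $W$ consists of three further triples $(x_i(W),y_i(W),z_i(W))$, one of each kind. There are wires $A_g$ and $C_{gh}$ for all $g,h\in R$, and a wire $B_g$ for $g=0$ and for each stored $g$.
\end{itemize}
The number $K$ of symbols exceeds $11$ and does not depend on $\nu$.

Markers and triples are called \emph{blocks}. Given values for the symbols, the \emph{mass} of a block is the weighted sum of its values. Its \emph{nominal mass} is $2$ for a marker and $k_i$ for a triple of kind $i$. Let $N$ be $2$ plus the sum of all nominal masses.

A marker is \emph{idle} if each of $(a^-,b^-)$ and $(a^+,b^+)$ is $(0,r)$ or $(r,0)$. It is \emph{centred} if $b^-=b^+=r$. A triple is \emph{down} if it equals $(0,0,r)$, \emph{up} if it equals $(r,r,0)$, and \emph{idle} in either case. When $r=1$, an idle block has its nominal mass. The values are \emph{far} if $z_i(W)=r$ for all $i$ and $W$.

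We next give the intended values of the symbols outside the wires. Let $\Omega=[-1.1,1.1]\times[-2,1]$, with coordinates $(\xi,\eta)$, and let
\[
(\sigma_0,\dots,\sigma_5)=(-1,-\tfrac12,-\tfrac16,\tfrac16,\tfrac12,1).
\]
The intended values on $\Omega$ are
\begin{equation}\label{eq:frame}
\begin{gathered}
r=s=1,\qquad a_j^\pm=\bigl(\pm100(\xi-\sigma_j\eta)\bigr)^\sharp,\qquad b_j^\pm=1-a_j^\pm,\\
\text{probe of kind } i=\gamma_{k_i}\bigl((\pm100\,\xi-58-2i)^\sharp\bigr),
\end{gathered}
\end{equation}
with the minus sign for left probes and the plus sign for right probes. Consider the points
\[
O=(0,0),\qquad V^\pm=(\pm1,1),
\]
\[
V_1=(-1.1,1),\qquad V_2=(1.1,1),\qquad V_3=(1.1,-2).
\]
For each of them, the \emph{pattern} $\pi(\cdot)$ consists of the values \eqref{eq:frame} at that point, with all wire triples up at $O$ and $V_3$ and down at the other four points. In each pattern every block is idle, so all values are $0$ or $1$ and the weighted sum is $N$.

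A symbol of weight $w$ will be represented by $w$ fuzzy sets, whose indices we call \emph{basic}. For $p=1,2,3$, let $I_p$ be the set of basic indices whose symbol is $1$ in $\pi(V_p)$. These are three distinct sets of size $N$, and together they cover the basic indices. Partition the basic indices into sets $J_p\subseteq I_p$ with $r\in J_1$ and $s\in J_2$. The set $J_3$ is nonempty, since the $x$-symbols of wires occur only in $I_3$. For each $p$ add $3|J_p|+1$ indices, the \emph{$p$-fillers}. Let $n$ be the total number of indices.

Until the end of Subsection \ref{ss:build}, \emph{all values are multiplied by $N$}. Thus the values at a point sum to $N$, and normality means attaining $N$. Order conditions are not affected.

\begin{defn}\label{d:axiom}
An $n$-tuple of values is in \emph{zone $p$} if it vanishes outside $I_p$ and the $p$-fillers, and each index in $I_p\setminus J_p$ has the least value among the indices in $I_p$. It is in the \emph{core} if the following hold.
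\begin{enumerate}
\item[(C0)] The fillers vanish, indices of the same symbol have the same value, and $r=s$ is the largest value.
\item[(C1)] In each marker, $a^-=0$ or $a^+=0$, and $a^\pm=0$ if and only if $b^\pm=r$. In each triple, $y>0$ implies $x=r$. In each wire, the three $z_i(W)$ have a common value $z(W)$.
\item[(C2)] If markers $0$ and $5$ are centred, the values are $r\pi(O)$. If the values are far and marker $0$, respectively $5$, is centred, they are $r\pi(V^-)$, respectively $r\pi(V^+)$.
\item[(C3)] If the values are far and marker $j\in\{1,2,3\}$ is centred, then $a^-_{j+1}=r$.
\item[(C4)] If a left probe is not idle, then $a_1^-=r$. If a right probe is not idle, then $a_4^+=r$.
\item[(C5)] Suppose a probe is not idle. If the values are far, all other blocks are idle. If marker $0$ or $5$ is centred, all other blocks are idle and all wire triples are up.
\item[(C6)] If $(x,y,z)$ is a wire triple, $(\bar x,\bar y,\bar z)$ is a probe of the same kind, and $z\leq\bar z$, then $x\geq\bar x$ and $y\geq\bar y$.
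\item[(C7)] If one of the markers $1,\dots,4$ is centred and some wire triple is not idle, then all markers and probes are idle.
\item[(C8)] If marker $j$ is centred, the equations in row $j$ hold for all registers for which they are defined:
\[
\begin{array}{lll}
j=1:& z(C_{gh})=z(A_g), & z(B_g)=z(A_g);\\
j=2:& z(A_g)=z(A_0), & z(B_g)=z(B_0);\\
j=3:& z(C_{gg'})=z(A_0); &\\
j=4:& z(C_{gh})=z(A_h), & x_2(B_g)=x_1(A_{g^+}).
\end{array}
\]
\item[(C9)] Suppose marker $2$ is centred and $x_1(A_0)<r$. For registers $g,h$, let $g<h$, $g=h$ and $g>h$ abbreviate that $z(C_{gh})-z(A_0)$ is positive, zero and negative, respectively.
\begin{enumerate}
\item[(a)] If $y_2(A_0)>0$, then $e>0$, $q_0=e$, all other states equal $0$, and all counters equal $e$.
\item[(b)] If $e>0$ and $q=e$ for a state $q$, then $q$ is not halting, $e^+=e'$, and the instruction of $q$ is obeyed, in the following sense. The next state $\tilde q$ has $\tilde q^+=e^+$, and the successors of all other states equal $0$. A counter $c$ has $c^+=c''$ if it is incremented, $c^+=c$ if it is decremented, $0<c^+\leq e^+$ if it is guessed, and $c^+=c'$ otherwise. The test ``$c$ is zero'' is read as $c>e'$. The instruction of $q_0$ is to increment the first counter and stay in $q_0$ if $y_3(A_0)>0$, and otherwise to go to the initial state of $M$.
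\end{enumerate}
\end{enumerate}
Let $\Phi_\nu$ say that the tuple is in the core or in one of the three zones, and has at most $K$ distinct nonzero values. This is an order condition. Let $\alpha_\nu$ be the formula constructed from it in Lemma \ref{l:order}.
\end{defn}

\subsection{From a partition to a run}

In this subsection $P$ is a standard partition of a convex set $D$, of any dimension, that satisfies $\alpha_\nu$. Our first step reduces the problem to the plane. Let $T$ be the triangle with vertices $O,V^-,V^+$.

\begin{lem}\label{l:triangle}
There is an affine map $T\to D$ such that, after composing $P$ with it, the values at every point of $T$ are in the core and have $r=1$, and the values at $O$ and $V^\pm$ are $\pi(O)$ and $\pi(V^\pm)$.
\end{lem}

\begin{proof}
Let $Z_p$ be the set of points of $D$ with values in zone $p$. It is closed in $D$. Suppose a point lies in $Z_p\cap Z_{p'}$ with $p\neq p'$. An index in $I_p\setminus I_{p'}$ vanishes there, so only $J_p$ and the $p$-fillers can be nonzero. The same holds for $p'$. Then all values vanish, which is impossible. So the $Z_p$ are disjoint.

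Consider a point where an index in $J_p$ has value $N$, and hence all others vanish. It violates (C0), and it lies in no $Z_{p'}$ with $p'\neq p$. So it lies in $Z_p$. By normality, each $Z_p$ is nonempty.

We claim that \emph{a segment from a point of $Z_p$ to a point outside $Z_p$ contains a point with values $\pi(V_p)$ and vanishing fillers}. Take the last point of the segment in $Z_p$. The points just after it lie in no zone, so they satisfy (C0). By continuity, so does the point itself. One of $r,s$ belongs to $I_p\setminus J_p$, and its value is therefore both the least and the largest on $I_p$. Thus the $N$ indices in $I_p$ have equal values and all others vanish. This proves the claim.

Choose a point $\zeta_p$ with values $\pi(V_p)$ for each $p$, and let $H$ be the convex hull of $\zeta_1,\zeta_2,\zeta_3$. On $H$ we have $r,s\geq1$. At a point of $H\cap Z_p$ all indices in $I_p$ are therefore at least $1$, so the values are $\pi(V_p)$. This pattern is in the core, since all its blocks are idle and no marker is centred. Hence the values are in the core throughout $H$.

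Suppose $r(\omega)>1$ for some $\omega\in H$. Then $\omega\notin Z_1$. Join $\omega$ to a point where $r=N$, which lies in $Z_1$. On this segment $r>1$, contradicting the claim. So $r=1$ on $H$, and every symbol takes values in $[0,1]$ there. In particular, the subset of $H$ on which a given symbol equals $1$ is convex.

By (C1) and connectedness, a segment in $H$ with $a_j^-=1$ at one end and $a_j^+=1$ at the other contains a point where marker $j$ is centred. On $[\zeta_1,\zeta_2]$ the values are far. Taking $j=0$ and $j=5$, and using (C2), we find points $\zeta^\pm$ on it with values $\pi(V^\pm)$. On $[\zeta_3,\zeta_2]$ we have $a_5^+=1$, and marker $0$ is centred at some point $\zeta$. On $[\zeta^-,\zeta]$ marker $0$ is centred everywhere and marker $5$ is centred somewhere. By (C2) the values at the latter point are $\pi(O)$. Map $O$ to this point and $V^\pm$ to $\zeta^\pm$.
\end{proof}

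From now on we regard the symbols as continuous convex fuzzy sets on $T$. For a wire $W$, call $\tau_W=1-z(W)$ its \emph{level}. The next lemma is the main use of the Ruspini condition.

\begin{lem}\label{l:straight}
There are $u_1<u_2<u_3<u_4$ in $[-1,1]$ such that the segments $\ell_j$ from $O$ to $(u_j,1)$ have the following properties.
\begin{enumerate}
\item[(i)] Marker $j$ is centred on $\ell_j$.
\item[(ii)] On $\ell_j$, the level of each wire $W$ decreases weakly from $1$ at $O$ to $0$ at $(u_j,1)$, and the triple of kind $i$ of $W$ equals $\gamma_{k_i}(\tau_W)$.
\item[(iii)] For each wire $W$ and $t\in(0,1)$, some line meets all four $\ell_j$ in points where $\tau_W=t$.
\end{enumerate}
\end{lem}

\begin{proof}
For $1\leq j\leq4$, marker $j$ is centred at some point $(u_j,1)$ of $[V^-,V^+]$. It is also centred at $O$, which gives (i). The values on $[V^-,V^+]$ are far. So by (C3), for $j\leq3$ we have $a^-_{j+1}=1$ between $V^-$ and $(u_j,1)$. As $a^-_{j+1}$ vanishes at $(u_{j+1},1)$, we get $u_j<u_{j+1}$.

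Fix a triple $(x,y,z)$ of kind $i$ in a wire $W$, and write $\gamma=\gamma_{k_i}$. We have $(x,y,z)=(1,1,0)$ at $O$, and $z=1$ at $(u_j,1)$. Hence, moving away from $O$ along $\ell_j$, the functions $x$ and $y$ decrease weakly and $z$ increases weakly.

Let $t\in(0,1)$. The left probe of kind $i$ is up at $V^-$, and down at $O$ and $V^+$. So each of $[O,V^-]$ and $[V^-,V^+]$ has a point where the third coordinate of this probe is $1-t$. Marker $0$ is centred on the first segment, and the values are far on the second. By (C5), all other blocks are idle at these two points, so the probe has its nominal mass there. By (C1) and \eqref{eq:track}, it equals $\gamma(t)$ at both points. It is therefore coordinatewise at least $\gamma(t)$ on the chord joining them.

At the first end of the chord $z=0$, by (C5), and at the second end $z=1$. At some point in between $z=1-t$, and there $(x,y,z)\geq\gamma(t)$ by (C6). Moreover, by (C4), $a_1^-=1$ between $V^-$ and the second end. So that end lies to the left of $(u_1,1)$, and the whole chord lies weakly to the left of $\ell_1$.

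In the same way, the right probe gives a point weakly to the right of $\ell_4$ with $(x,y,z)\geq\gamma(t)$. Let $\Lambda_t$ be the segment joining the two points obtained. It meets every $\ell_j$, and
\begin{equation}\label{eq:lower}
(x,y,z)\geq\gamma(t)\quad\text{on }\Lambda_t .
\end{equation}

Now let $\omega\in\ell_j$ and $\tau=\tau_W(\omega)$. If $0<t<\tau$, a point of $\Lambda_t\cap\ell_j$ has $z\geq1-t>z(\omega)$, so it is farther from $O$ than $\omega$. By monotonicity, $x(\omega)$ and $y(\omega)$ are at least the first two coordinates of $\gamma(t)$. Letting $t$ tend to $\tau$ gives $(x,y,z)\geq\gamma(\tau)$ at $\omega$. This inequality is trivial if $\tau=0$.

Thus every wire triple has at least its nominal mass at $\omega$. If some wire triple is not idle, then by (C7) all markers and probes have their nominal masses. Since the total is $N$, every wire triple has exactly its nominal mass, and all the inequalities are equalities. If all wire triples are idle, the equalities are immediate. This proves (ii).

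At a point of $\Lambda_t\cap\ell_j$, (ii) and \eqref{eq:lower} give $\gamma(\tau_W)\geq\gamma(t)$. The two sides have the same mass, so $\tau_W=t$. This proves (iii).
\end{proof}

\begin{lem}\label{l:run}
The machine $M$ has an infinite run on input $\nu$.
\end{lem}

\begin{proof}
Call $t\in(0,1)$ \emph{generic} if, for every $W$ and $j$, exactly one point of $\ell_j$ has $\tau_W=t$. By continuity and monotonicity, all but countably many $t$ are generic. For generic $t$, the four points belonging to $W$ are collinear by Lemma \ref{l:straight}(iii). They lie on distinct rays from $O$ and differ from $O$, so their line misses $O$. In terms of $u=\xi/\eta$ it has an equation
\[
1/\eta=W_t(u),
\]
where $W_t$ is an affine function. If two wires have the same level on $\ell_j$, their affine functions agree at $u_j$.

By row 2 of (C8) there are real numbers $v_g(t)$, with $v_0(t)=0$, such that
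\begin{equation}\label{eq:A}
(A_g)_t(u)-(A_0)_t(u)=v_g(t)(u-u_2).
\end{equation}
An affine function is determined by two values. So rows 1 and 2 give
\begin{equation}\label{eq:B}
(B_g)_t(u)-(B_0)_t(u)=v_g(t)(u-u_2),
\end{equation}
and rows 1 and 4 give
\begin{equation}\label{eq:C}
(C_{gh})_t(u)-(A_0)_t(u)=\frac{v_h(t)(u_4-u_2)(u-u_1)-v_g(t)(u_2-u_1)(u_4-u)}{u_4-u_1}.
\end{equation}
We draw three conclusions.

First, by row 3, the expression \eqref{eq:C} with $h=g'$ vanishes at $u_3$. Hence
\begin{equation}\label{eq:theta}
v_{g'}(t)=\theta\,v_g(t),\qquad\text{where }\ \theta=\frac{(u_2-u_1)(u_4-u_3)}{(u_3-u_1)(u_4-u_2)}\in(0,1).
\end{equation}

Second, by Lemma \ref{l:straight}(ii), row 4 says that $\min\{1,4\tau_{B_g}\}=\min\{1,2\tau_{A_{g^+}}\}$ on $\ell_4$. So $(B_g)_{t/2}(u_4)=(A_{g^+})_t(u_4)$ whenever $t<1/2$ and both $t$ and $t/2$ are generic. Subtracting the same equation for $g=0$, we obtain
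\begin{equation}\label{eq:shift}
v_{g^+}(t)=v_g(t/2).
\end{equation}

Third, at $u_2$ the expression \eqref{eq:C} is a positive multiple of $v_h(t)-v_g(t)$. Along $\ell_2$, levels increase weakly with $1/\eta$. Therefore, at the point of $\ell_2$ where $\tau_{A_0}=t$, the difference $z(C_{gh})-z(A_0)$ has the sign of $v_h(t)-v_g(t)$. So the comparisons of registers in (C9) are the comparisons of the numbers $v_g(t)$.

Choose $t_0\in(1/4,1/2)$ such that all $t_m=2^{-m}t_0$ are generic. At the point of $\ell_2$ where $\tau_{A_0}=t_m$, we have $x_1(A_0)<1$. Also, $y_2(A_0)>0$ if and only if $m=0$, and $y_3(A_0)>0$ if and only if $m<\nu$.

Say that the numbers $v_g$ \emph{represent} a configuration if $v_e>0$, the current state $q$ has $v_q=v_e$, the other states have value $0$, and a counter $c$ holding $\kappa$ satisfies
\[
\theta^{\kappa+1}v_e<v_c\leq\theta^\kappa v_e .
\]
By (C9a), the $v_g(t_0)$ represent the state $q_0$ with all counters zero. Suppose the $v_g(t_m)$ represent a configuration. By \eqref{eq:theta}, the test $c>e'$ succeeds exactly when $c$ holds $0$. By (C9b), \eqref{eq:theta} and \eqref{eq:shift}, passing to $t_{m+1}$ multiplies $v_e$ by $\theta$ and selects the correct next state. It multiplies $v_c/v_e$ by $\theta$, $\theta^{-1}$ or $1$ according as $c$ is incremented, decremented or left alone. For a guessed counter, the new ratio is some number in $(0,1]$. Hence the $v_g(t_{m+1})$ represent a successor configuration.

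By induction we obtain an infinite run. Its first $\nu$ steps increment the first counter, and the next step enters the initial state of $M$.
\end{proof}

\subsection{From a run to a partition}\label{ss:build}

\begin{lem}\label{l:build}
If $M$ has an infinite run on input $\nu$, then some standard partition of $\Omega$ satisfies $\alpha_\nu$.
\end{lem}

\begin{proof}
We first define values that are in the core everywhere, and then make the fuzzy sets normal.

\emph{The registers.} Prefix the run with the $\nu+1$ steps taken from $q_0$. For the $m$-th configuration, $m\geq0$, put $w_e(m)=4^{-m}$. Put $w_c(m)=4^{-m-\kappa}$ if the counter $c$ holds $\kappa$. Put $w_q(m)=4^{-m}$ for the current state and $w_q(m)=0$ for the others. For a small $\delta>0$ and each stored $g$, define
\[
v_g(t)=\delta\,w_g(m)\operatorname{dist}(2^{m+2}t,\{1,2\})\qquad\text{for } t\in[2^{-m-2},2^{-m-1}].
\]
On $(0,1/2]$ define the remaining registers by $v_0=0$, $v_{g'}=v_g/4$ and $v_{g^+}(t)=v_g(t/2)$. Let all $v_g$ vanish at $0$ and on $[1/2,1]$. Every $v_g$ is Lipschitz on $[0,1]$ with constant at most $4\delta$.

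\emph{The wires.} Take $u_j=\sigma_j$ for $1\leq j\leq4$, so that $\theta=1/4$ in \eqref{eq:theta}. For $t\in[0,1]$ put
\[
(A_0)_t(u)=\frac54+\frac t{100},\qquad (B_0)_t(u)=\frac54+\frac t{100}\Bigl(u+\frac32\Bigr),
\]
and define the other $W_t$ by \eqref{eq:A}--\eqref{eq:C}. On the part of $\Omega$ where $\eta\geq3/4$ we have $|u|\leq22/15<3/2$. For such $u$ and small $\delta$, each function $t\mapsto W_t(u)$ is strictly increasing, with $W_0(u)=5/4$ and $W_1(u)<4/3$.

Where $\eta\geq3/4$, let $\tau_W$ be the solution $t$ of $W_t(\xi/\eta)=1/\eta$. If there is none, put $\tau_W=0$ or $1$ according as $1/\eta$ is too small or too large. Where $\eta\leq3/4$, put $\tau_W=1$. Then $\tau_W$ is continuous, and it vanishes exactly where $\eta\geq4/5$.

The expression $\eta W_t(\xi/\eta)$ is a linear form in $(\xi,\eta)$. For small $\delta$ it is less than $1$ on the part of $\Omega$ where $\eta\leq3/4$. Hence $\{\tau_W\geq t\}$ for $t>0$, and $\{\tau_W\leq t\}$ for $t<1$, are the parts of $\Omega$ where this form is at most $1$ and at least $1$, respectively. Both sets are convex. So the coordinates of $\gamma_{k_i}(\tau_W)$, which are monotone in $\tau_W$, are continuous convex fuzzy sets. We take them as the values of $W$, and use \eqref{eq:frame} for the other symbols. Every block has its nominal mass everywhere, so the total is $N$.

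\emph{The core conditions.} With the fillers set to zero, (C0) and (C1) are immediate. Condition (C6) holds because all triples lie on the curves $\gamma_{k_i}$. Conditions (C2)--(C5) and (C7) follow from these facts:
\begin{itemize}
\item Marker $j$ is centred exactly on the line $\xi=\sigma_j\eta$. It is idle there and wherever $|\xi-\sigma_j\eta|\geq0.01$.
\item The probes fail to be idle only on pairwise disjoint vertical strips, contained in $0.6<|\xi|<0.65$.
\item The values are far exactly where $\eta\geq4/5$, and there all wire triples are down. All wire triples are up where $\eta\leq3/4$.
\end{itemize}

The equations between $z$-values in (C8) hold because the corresponding affine functions agree at $\sigma_j$ for every $t$. For the remaining equation, note that $(B_g)_{t/2}(\sigma_4)=(A_{g^+})_t(\sigma_4)$ for $t\leq1/2$. Hence $\min\{1,4\tau_{B_g}\}=\min\{1,2\tau_{A_{g^+}}\}$ on the line $\xi=\sigma_4\eta$.

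For (C9), take a point of the line $\xi=\sigma_2\eta$ with $t=\tau_{A_0}<1/2$. If $t=0$, all levels vanish and neither (a) nor (b) applies. If $t>0$, the comparisons of registers are those of the $v_g(t)$, as in Lemma \ref{l:run}. If $t$ is a power of $2$, again neither clause applies. Otherwise $2^{-m-2}<t<2^{-m-1}$ for some $m$. Then the stored registers and their successors are the same positive multiple of $w_g(m)$ and $w_g(m+1)$. So (a) and (b) hold by the choice of the run.

\emph{Normality.} The values are constant, and equal to $\pi(V_p)$, on a neighbourhood $U_p$ of the vertex $V_p$ of $\Omega$. Choose the $U_p$ disjoint. Apply Lemma \ref{l:corner} to $U_p$ with $m=|J_p|$. Index the functions $\varphi^p_\iota$ so obtained by $\iota\in I_p$, in such a way that those indexed by $J_p$ are normal. On $U_p$, replace the function $f_\iota$ by $N\varphi^p_\iota$ for each $\iota\in I_p$. As the $p$-fillers, take $N$ times the fillers of the lemma.

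The new functions are continuous and normal, and their sum is $N$. For $0<\lambda\leq1$, the new superlevel set of a basic index $\iota$ is
\[
\{f_\iota\geq\lambda\}\cap\bigcap_{p:\ \iota\in I_p}\{N\varphi^p_\iota\geq\lambda\}.
\]
For $\lambda>1$ it is $\{N\varphi^p_\iota\geq\lambda\}$, where $\iota\in J_p$, by Lemma \ref{l:corner}(iii). All these sets are convex. Outside the $U_p$ the values are in the core, and at most $K$ of them are distinct. On $U_p$ they are in zone $p$, with at most $11$ distinct nonzero values. Thus $\Phi_\nu$ holds everywhere.
\end{proof}

\subsection{The main result}

\begin{thm}\label{th:main}
For every $\nu\in\mathbb N$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\nu\in S$.
\item[(ii)] Some standard partition of $[0,1]^2$ satisfies $\alpha_\nu$.
\item[(iii)] Some standard partition of some convex set, of any finite dimension, satisfies $\alpha_\nu$.
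\end{enumerate}
Moreover, for each $d\geq2$, the set of pairs $(n,\alpha(X_1,\dots,X_n))$ such that some standard partition of $[0,1]^d$ into $n$ fuzzy sets satisfies $\alpha$ is $\Sigma^1_1$-complete.
\end{thm}

\begin{proof}
(i) $\Rightarrow$ (ii) follows from Lemmas \ref{l:machine} and \ref{l:build}, as $\Omega$ is affinely equivalent to the square. (ii) $\Rightarrow$ (iii) is trivial. (iii) $\Rightarrow$ (i) follows from Lemmas \ref{l:run} and \ref{l:machine}.

A standard partition of the square gives one of $[0,1]^d$ with the same theory, by ignoring the extra coordinates. Since $n$ and $\alpha_\nu$ are computable from $\nu$, the set in question is $\Sigma^1_1$-hard.

For the upper bound, code a continuous map $[0,1]^d\to\R^n$ by a sequence of rational polynomial maps whose $j$-th term is within $2^{-j}$ of it. Being a standard partition is an arithmetical property of the code. So is realizing a given type: it means that, for some $j$, the compact set on which the equations of the type hold and its strict inequalities hold with margin $1/j$ is nonempty. Hence ``$F(P)=F$'' and ``$P$ satisfies $\alpha$'' are arithmetical in the code, and the existence of such a code is $\Sigma^1_1$.
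\end{proof}

For formulas in $X_1,\dots,X_n$, write $\alpha\models_d\beta$ if every standard partition of $[0,1]^d$ into $n$ fuzzy sets that satisfies $\alpha$ also satisfies $\beta$.

\begin{cor}\label{cor:exact}
Let $d\geq2$, and let $n$ be part of the input.
\begin{enumerate}
\item[(i)] The relation $\models_d$ is $\Pi^1_1$-complete. In particular, it has no sound and complete effective calculus.
\item[(ii)] The set of forests $F(P)$ of standard partitions of $[0,1]^d$ is $\Sigma^1_1$, and every $\Sigma^1_1$ set is Turing reducible to it. The same holds if normality is not required.
\end{enumerate}
\end{cor}

\begin{proof}
The upper bounds follow from the last paragraph of the preceding proof. For (i), $\alpha_\nu\models_d\bot$ if and only if $\nu\notin S$. For (ii), $\nu\in S$ if and only if one of the finitely many subforests of $F_{\alpha_\nu}$ is the forest of a standard partition. Finally, a member $f_i$ of a Ruspini partition is normal if and only if the type of the $i$-th unit vector belongs to $F(P)$. So normality can be checked on the forest.
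\end{proof}

Call a partition \emph{computable}, or \emph{hyperarithmetical}, if it has a code of that kind.

\begin{cor}\label{cor:wild}
Some standard partition of $[0,1]^2$ has a theory that is not the theory of any hyperarithmetical standard partition of any cube $[0,1]^d$. In particular, it is not the theory of a computable, piecewise linear or semialgebraic one.
\end{cor}

\begin{proof}
Otherwise, by Theorem \ref{th:main}, $\nu\in S$ would be equivalent to the existence of a number $d$ and a hyperarithmetical code of a standard partition of $[0,1]^d$ satisfying $\alpha_\nu$. By a theorem of Kleene, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sequences \cite[4D.3]{mos}. So $S$ would be $\Pi^1_1$, which is false.

If a semialgebraic standard partition has a given forest, then by Tarski's transfer principle so does one defined over the real algebraic numbers. Such a partition is computable. Piecewise linear partitions, with finitely many pieces, are semialgebraic.
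\end{proof}

\section{Finite-valued G\"odel Logic, and $2$-overlapping Standard Partitions}\label{s:finite}

Let $\F_n^t\subseteq\F_n$ consist of the types with at most $t-2$ distinct values in the open interval $(0,1)$. This is the forest of $t$-valued G\"odel logic \cite[Section 2]{cdm}. Call $\alpha$ \emph{$t$-valued} if $F_\alpha\subseteq\F_n^t$. Equivalently, the theory of $\alpha$ contains all tautologies of $t$-valued G\"odel logic in $X_1,\dots,X_n$.

\begin{prop}
There is an integer $t$ such that Theorem \ref{th:main} and Corollaries \ref{cor:exact} and \ref{cor:wild} remain true when restricted to $t$-valued formulas and to subforests of $\F_n^t$.
\end{prop}

\begin{proof}
By Definition \ref{d:axiom}, every $\alpha_\nu$ is $(K+2)$-valued, and $K$ does not depend on $\nu$. The lower bounds use only these formulas, the formula $\bot$, and subforests of the $F_{\alpha_\nu}$.
\end{proof}

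For $2$-overlapping partitions the situation is quite different. Given a graph $\Gamma$ on $\{1,\dots,n\}$, let $F_\Gamma$ be the downset of the following leaves of $\Rus_n$: the types of the $n$ unit vectors and, for each edge $ij$, the three leaves in which exactly $X_i$ and $X_j$ are positive. In the next statement, trees and paths are meant in the sense of graph theory.

\begin{thm}\label{th:trees}
For a subforest $F$ of $\F_n$ the following are equivalent.
\begin{enumerate}
\item[(i)] $F=F(P)$ for a $2$-overlapping standard partition of some convex set.
\item[(ii)] $F=F_\Gamma$ for a tree $\Gamma$ on $\{1,\dots,n\}$.
\item[(iii)] $F=F(P)$ for a $2$-overlapping standard partition of the closed disc.
\end{enumerate}
Moreover, every standard partition of $[0,1]$ is $2$-overlapping, and the forests of these partitions are exactly the $F_\Gamma$ with $\Gamma$ a path.
\end{thm}

\begin{proof}
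(i) $\Rightarrow$ (ii). The sets $\{f_i>0\}$ are nonempty, convex and relatively open, and they cover the domain. No three of them meet, so their nerve is a graph $\Gamma$. By the nerve theorem \cite[Corollary 4G.3]{hatcher}, $\Gamma$ is homotopy equivalent to the domain, and hence is a tree. Realize $\Gamma$ in $\R^n$ with the unit vectors as vertices. The image of $P$ is a connected subset of this realization containing all the vertices. It is therefore the whole tree, and $F(P)=F_\Gamma$.

(ii) $\Rightarrow$ (iii). We use induction on $n$, with the additional requirement that each $f_i$ equal $1$ on a neighbourhood of some boundary point. For $n=1$ take $f_1=1$. To attach a new vertex $j$ to a vertex $i$, choose an affine function $h$ whose maximum on the disc exceeds $1$, such that $\{h\geq0\}$ cuts off a small cap on which $f_i=1$. Put $f_j=h^\sharp$ and replace $f_i$ by $\min\{f_i,1-h^\sharp\}$. This adds exactly the edge $ij$. If the cap is small enough, the additional requirement is preserved.

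(iii) $\Rightarrow$ (i) is trivial.

Finally, let $P$ be a standard partition of $[0,1]$. After renumbering, there are $\omega_1<\dots<\omega_n$ with $f_i(\omega_i)=1$. Then $f_i$ vanishes at $\omega_{i\pm1}$ and, by convexity, beyond these points. So only consecutive members overlap, and $\Gamma$ is a path. The usual triangular partitions realize all paths.
\end{proof}

The last statement is a variant of \cite[Theorem I]{tri}, where the range of a pseudo-triangular basis is shown to be a Hamiltonian path in the $1$-skeleton of the simplex.

\begin{cor}
Let $n\geq2$. The $2$-overlapping standard partitions of convex sets into $n$ fuzzy sets have exactly $n^{n-2}$ distinct theories. The standard partitions of $[0,1]$ into $n$ fuzzy sets have exactly $n!/2$. For $d=1$, the decision problems of Theorem \ref{th:main} and Corollary \ref{cor:exact} for standard partitions are decidable.
\end{cor}

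\begin{proof}
The forest $F_\Gamma$ determines $\Gamma$. There are $n^{n-2}$ trees on $\{1,\dots,n\}$ by Cayley's formula, and $n!/2$ of them are paths. For $d=1$ it suffices to inspect the forests of these paths.
\end{proof}

The partitions of Lemma \ref{l:build} take boundedly many distinct values at each point, but the number of fuzzy sets that are positive at a point grows with $\nu$. We do not know whether satisfiability on the square remains undecidable when this number is bounded as well.

\end{document}
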